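# How Many Subspaces Can Be Identified from Fewer than r Entries per Column?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering with missing data (SCMD) is usually studied with at least $r+1$ observed entries per column, where $r$ is the dimension of the subspaces, because a shorter column fits every generic subspace. The *distribution* of short columns, however, still depends on the subspaces. We ask how many subspaces of $\mathbb R^d$ it can reveal when the distribution inside each one is unknown. For fixed $2\le\ell<r$, we show that $\ell$ entries per column generically identify up to $(c+o(1))\,d^{\ell-1+\ell/r}$ subspaces, and no more, with an explicit constant $c$. For instance, pairs of entries identify about $(d^5/36)^{1/3}$ three-dimensional subspaces. Moments of bounded order reach only $O(d^{\ell-1})$ subspaces. The converse applies to every method: above the threshold, different unions produce identically distributed observations.

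## 1. Introduction

Consider a data matrix whose columns are drawn from a union of $K$ subspaces of dimension $r$ in $\mathbb R^d$, with $\ell$ entries of each column observed. Pimentel-Alarcón & Nowak (2016) showed that $O(rd)$ suitably sampled columns per subspace identify a generic union, whatever $K$ is, as soon as $\ell\ge r+1$. They regard $r+1$ as the minimum. For methods that look for subspaces fitting the observations it is, since a generic subspace fits every column with $\ell\le r$.

When the columns are independent draws, one can also look at how the observed values are distributed. For a single subspace, two entries per column give the second moments, and hence the subspace (Gonen et al., 2016; Cao et al., 2023; Zhang et al., 2026). For a union, second moments give only the sum of the subspaces, which is generically all of $\mathbb R^d$ once $Kr\ge d$. Tensorized completion handles such unions, but needs more than $r$ entries (Ongie et al., 2021).

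Higher moments help. Blomenhofer & Casarotti (2023, Corollary 4.12) show that moments of degree $\ell\ge3$ determine on the order of $d^{\ell-1}$ generic Gaussians of fixed rank, up to finitely many choices. Low-order marginals can also identify nonparametric mixtures of product measures (see Vandermeulen, 2026). To our knowledge, nobody has asked how many subspaces these marginals can identify, with no parametric model and no restriction on the method. We answer this question asymptotically, including the constant.

### Organization and Main Contributions

Section 2 gives the model and the threshold. Section 3 gives explicit conditions for unique identification, which use moments of order growing like $d^{1/r}$. Section 4 presents the converse. Its main ingredient is that $\ell d^{\ell-1}$ generic subspaces can cancel any smooth, rapidly decaying change in the marginals that preserves finitely many moments. Section 5 gives a linear-algebra procedure for smaller $K$ and describes the limits of our results. Section 6 contains the proofs.

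## 2. Model and Main Result

Throughout, $2\le\ell<r<d$. Let $S_1,\dots,S_K$ be subspaces with bases $U_k\in\mathbb R^{d\times r}$. Fix weights $\lambda_k>0$ with sum one, which the learner need not know. Assume:

- **A1** The columns are independent with law $P=\sum_kP_k$, where $P_k$ is the image of $h_k(\theta)\,d\theta$ under $\theta\mapsto U_k\theta$. The unknown function $h_k\ge0$ on $\mathbb R^r$ has integral $\lambda_k$ and finite moments of all orders.
- **A2** Each column is observed on a uniformly random set of $\ell$ rows, independently of everything else.

An infinite sample determines the *$\ell$-marginals* of $P$, that is, its projections onto all sets of $\ell$ coordinates. The distribution of the sample depends on nothing else.

**Definition 1.** $P$ is *identifiable* if, whenever a probability measure carried by at most $K$ subspaces of dimension $r$ has the same $\ell$-marginals as $P$, those subspaces are $S_1,\dots,S_K$.

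Some genericity is unavoidable.

**Example 1.** Draw a vector from a generic subspace, and flip the signs of a uniformly random even subset of its first $\ell+1$ entries. The result lies on $2^\ell$ subspaces. Flipping an odd subset instead gives different subspaces and the same $\ell$-marginals.

We therefore allow a null set of exceptions, described by finitely many parameters.

**Definition 2.** The *profile of order $p$* consists of the bases $U_k$ and the moments $\int\theta^\beta h_k$ for $1\le|\beta|\le p$. A profile is *decisive* if every law with that profile is identifiable. It is *ambiguous* if some law with that profile has the same $\ell$-marginals as a law of the form **A1** on a different collection of $K$ subspaces.

Profiles form an open subset of a Euclidean space (Lemma 7). "Generic" and "almost every" (a.e.) refer to Lebesgue measure. Our main result says that the generic profile changes from decisive to ambiguous at a sharp threshold.

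**Theorem 1.** *Fix $2\le\ell<r$ and $\epsilon>0$. Put*
$$\tau=\frac{\ell\, r\cdot r!}{r-\ell},\qquad c=\frac{(r-\ell)\,\tau^{\ell/r}}{r^2\,(\ell!)^2},\qquad K^\star=c\,d^{\ell-1+\ell/r}.$$
*For all sufficiently large $d$:*

*(a) If $K\le(1-\epsilon)K^\star$, then a.e. profile of order $\lceil(\tau d)^{1/r}\rceil$ is decisive.*

*(b) If $K\ge(1+\epsilon)K^\star$, then for every $p$, a.e. profile of order $p$ is ambiguous.*

The two parts follow from the nonasymptotic Theorems 2 and 3 below.

## 3. Explicit Conditions for Identification

Call a monomial *local* if it involves at most $\ell$ variables, and a polynomial local if all its monomials are. The $\ell$-marginals determine the expectations of local monomials, which we call *local moments*. Write
$$n_q=\binom{q+r-1}{r-1}$$
for the number of moments of degree $q$ in $r$ variables.

A count suggests the threshold. There are about $\binom d\ell\binom p\ell$ local moments of degree at most $p$. Each subspace contributes about $rd$ unknowns for its position and $\binom{p+r}{r}$ for its distribution. Raising $p$ helps until the second number becomes comparable to the first, at $p\asymp d^{1/r}$. The next theorem shows that this count essentially suffices for uniqueness.

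**Theorem 2.** *Let $p\ge r+\ell$, $d\ge\ell n_p$, and $n=rd+\binom{p+r}{r}$. Suppose*
$$(K+n)\,n<\binom d\ell\left[\binom{p-r+1}{\ell}-1\right],\tag{1}$$
*and, with $e=\ell$,*
$$(K+n_e)\,n_e<\binom{\lfloor d/3\rfloor+e-1}{e}.\tag{2}$$
*Then a.e. profile of order $p$ is decisive.*

The proof borrows the hold-out strategy of Pimentel-Alarcón & Nowak (2016), applied to degrees instead of columns. The degrees above $\ell$ leave finitely many candidate collections, and degree $\ell$ selects the true one.

## 4. Why Can No Method Do Better?

Counting moments does not prove a converse. Marginals are infinite-dimensional objects, and a union of subspaces can constrain them in infinitely many ways.

**Example 2.** Suppose $a^{\mathsf T}x$ vanishes on the union. For every bounded measurable $f$, the function $f(x_1)\,a^{\mathsf T}x$ is a sum of functions of two coordinates, and its expectation must be zero.

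We show that with enough subspaces only polynomial constraints remain. Let $D(K_0)$ be the dimension, possibly infinite, of the space of local polynomials that vanish on $K_0$ generic subspaces. If the subspaces have more degrees of freedom than this, they can move without being noticed.

**Theorem 3.** *Suppose $D(K_0)<K_0\,r(d-r)$ and $K\ge K_0+\ell d^{\ell-1}$. Then for every $p$, a.e. profile of order $p$ is ambiguous.*

The proof moves $K_0$ subspaces while preserving finitely many local moments. Another $\ell d^{\ell-1}$ subspaces stay in place, and small changes to their densities cancel the remaining difference in the marginals exactly.

## 5. Practical Implications

For smaller $K$, equations for the union can be found by linear algebra.

**Proposition 1.** *Let $\ell\ge3$ and $d\ge6r$, and let (2) hold with $e=\ell-1$. For a.e. profile of order $e+Kn_e$, the union $\bigcup_kS_k$ is the common zero set of the forms of degree $e$ that annihilate the tensors*
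$$\mathbb E\big[x_1^a\,x^{\otimes e}\big],\qquad a=1,\dots,Kn_e.$$

Every entry of these tensors is a local moment.

**Example 3.** Three entries per column identify $956$ generic ten-dimensional subspaces of $\mathbb R^{1000}$. Low-rank completion of the quadratic tensorization, which does not use distributional information, needs at least $325$ entries per column here (Ongie et al., 2021).

Our results concern identifiability from unlimited columns. We give no finite-sample rates, and moments of high order are costly to estimate. Individual short columns cannot in general be labeled with certainty. Theorem 1(b) rules out any generic guarantee based on finitely many moments, but does not say that every law above the threshold is unidentifiable. We do not treat $\ell=1$ or $\ell=r$.

## 6. Proofs

Let $\mathcal A_q$ be the set of exponents of local monomials of degree $q$, so that
$$N_q:=|\mathcal A_q|=\sum_{s=1}^{\ell}\binom ds\binom{q-1}{s-1}.$$
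Let $H_q$ be the space of forms of degree $q$ on $\mathbb R^r$. It is spanned by powers of linear forms, so the $q$-th powers of $m$ generic linear forms span a space of dimension $\min\{m,n_q\}$.

View the rows $u_j$ of a basis $U$ as linear forms, and put $u^\alpha=\prod_ju_j^{\alpha_j}$. The moments of degree $q$ of a component define a functional $M_q\in H_q^*$. Its contribution to the local moments is the polynomial map
$$\varphi(U,M)=\big(M_{|\alpha|}(u^\alpha)\big)_\alpha .$$
Put $\Phi=\sum_k\varphi(U_k,M_k)$. We specify the degrees included each time we use these maps. Define
$$L_q(U)=\{(M_q(u^\alpha))_{\alpha\in\mathcal A_q}:M_q\in H_q^*\},\qquad L_q=\sum_kL_q(U_k).$$
The space $L_q$ is spanned by the vectors $(x^\alpha)_{\alpha\in\mathcal A_q}$ with $x\in\bigcup_k S_k$. Its annihilator consists of the local forms of degree $q$ that vanish on the union. For $q\le\ell$ we identify $L_q(U_k)$ with $\operatorname{Sym}^q(S_k)$.

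We use standard facts about semialgebraic sets (Bochnak et al., 1998). They have finitely many connected components, they are null if their interior is empty, and their dimension can be counted by fibers. Also, the points where a polynomial map has rank less than $\rho$ have an image of dimension less than $\rho$.

Our first lemma is the stationarity argument of Blomenhofer & Casarotti (2023), who trace it to Ådlandsvik and Nenashev. We include a proof because we need it for reducible representations.

**Lemma 1.** *Let $F(y)\subset V$ be the column space of a matrix that depends polynomially on $y\in\mathbb R^m$, with $\dim F(y)\le n$. Let a group $G$ act linearly on $\mathbb R^m$ and $V$, with $F(gy)=gF(y)$. Write $F_k=F(y_k)$. For each $K\ge1$ there is a $G$-invariant subspace $C\subset V$ such that, for a.e. $y_1,\dots,y_{K+n}$:*

*(i) $C\subset F_1+\dots+F_{K+n}$;*

*(ii) if $v_k\in F_k$ and $v_1+\dots+v_K=0$, then every $v_k$ lies in $C$.*

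*Proof.* The generic dimension of $F_0\cap(F_1+\dots+F_t)$ is nondecreasing in $t$ and at most $n$. So it is the same at $t$ and $t+1$ for some $t$ with $K-1\le t<K+n$. Generically, then,
$$F_0\cap(F_1+\dots+F_t)=F_0\cap(F_1+\dots+F_{t+1})=F_0\cap(F_2+\dots+F_{t+1}).$$
Repeating this shift shows that the intersection lies in $F_{t+1}+\dots+F_{2t}$.

Let $C$ consist of the vectors that lie in $F_1+\dots+F_t$ for a.e. $y_1,\dots,y_t$. This is an invariant subspace satisfying (i). By Fubini's theorem, $F_0\cap(F_1+\dots+F_t)\subset C$ almost everywhere. Since $t\ge K-1$, (ii) follows. ∎

We mostly take $G$ to be generated by the permutations and nonzero scalings of the $d$ rows. Scalings act on different monomials by different characters. Hence $C$ is then a coordinate subspace $\mathbb R^{\mathcal B}$, where $\mathcal B$ is a permutation-invariant set of exponents.

### Proof of Theorem 2

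We first show that a few orbits of moments prevent a single subspace from moving.

**Lemma 2.** *Let $d\ge\ell n_p$. Let $\mathcal O_1,\dots,\mathcal O_r$ be permutation orbits of exponents with exactly $\ell$ nonzero entries, of distinct degrees $q_1,\dots,q_r\le p$. For a.e. $(U,M)$, if $d\varphi(\dot U,\dot M)$ vanishes on these orbits, then $\dot U=Ug$ for some $r\times r$ matrix $g$.*

*Proof.* The hypothesis is a linear system in $(\dot U,\dot M_{q_1},\dots,\dot M_{q_r})$ with coefficients polynomial in $(U,M)$. Changes of basis give an $r^2$-dimensional space of solutions, with $\dot U=Ug$. It suffices to find one $(U,M)$ with no other solutions. Take $U$ generic, and let $M_{q_i}$ be evaluation at the $i$-th standard basis vector of $\mathbb R^r$.

Fix $i$. Let $x,\dot x$ be the $i$-th columns of $U,\dot U$, and let $a_1,\dots,a_\ell\ge1$ be the nonzero exponents in $\mathcal O_i$. Set $\theta_i=1$, so that $H_a$ becomes the space of polynomials of degree at most $a$ in the other $r-1$ variables. Put $\bar u_j=u_j/x_j$, so $\bar u_j(0)=1$. With $\Lambda=\dot M_{q_i}$, the equations are
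$$\Lambda\big(\bar u_{j_1}^{a_1}\cdots\bar u_{j_\ell}^{a_\ell}\big)+\sum_{s=1}^\ell a_s\frac{\dot x_{j_s}}{x_{j_s}}=0\qquad(j_1,\dots,j_\ell\text{ distinct}).\tag{3}$$

Let $j_1,\dots,j_\ell$ range over $\ell$ disjoint sets of $n_p$ rows. The powers in position $s$ span all polynomials of degree at most $a_s$, and their differences span those that vanish at $0$. Taking differences of (3) in both $j_1$ and $j_2$ removes the sum. Thus $\Lambda(f_1\cdots f_\ell)=0$ whenever $\deg f_s\le a_s$ and $f_1(0)=f_2(0)=0$.

Every monomial of degree between $2$ and $q_i$ has this form. Hence $\Lambda(f)=bf(0)+\partial_vf(0)$ for a scalar $b$ and a vector $v\in\mathbb R^r$ with $v_i=0$. Now (3) reads
$$b+\sum_sa_s\,\frac{\dot x_{j_s}+u_{j_s}(v)}{x_{j_s}}=0$$
for all distinct indices. Varying $j_1$ shows that $(\dot x_j+u_j(v))/x_j$ does not depend on $j$. So $\dot x$ lies in the column space of $U$.

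This holds for every $i$, so $\dot U=Ug$. Subtract the corresponding change-of-basis solution to get $\dot U=0$. The products in (3) span $H_{q_i}$, so each $\dot M_{q_i}$ then vanishes too. ∎

The next lemma provides the hold-out test.

**Lemma 3.** *Let $e\ge2$ and $d\ge6r$, and assume (2). For generic subspaces, the spaces $\operatorname{Sym}^e(S_k)$ are independent, and their sum contains $x^{\otimes e}$ only if $x\in\bigcup_kS_k$.*

*Proof.* Split the rows into a set $J$ of size $\lfloor d/3\rfloor$ and its complement $W$, of size $w$. Apply Lemma 1 to the spaces $\operatorname{Sym}^e$ of the projections onto $J$, with $GL(\mathbb R^J)$ acting irreducibly on $\operatorname{Sym}^e(\mathbb R^J)$. By (2) and (i), $C=0$. So the map $(M_k)\mapsto\sum_kU_{k,J}^{\otimes e}M_k$ is injective on $\operatorname{Sym}^e(\mathbb R^r)^K$. This proves independence.

Suppose $x^{\otimes e}=\sum_kU_k^{\otimes e}M_k$. If at most one $M_k$ is nonzero, then $x$ lies in the union. By symmetry it remains to exclude $M_1,M_2\ne0$. Fix all entries of the bases except $V=[U_{1,W}\ U_{2,W}]$, which we may assume has rank $2r$.

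By injectivity, $x$ determines all the $M_k$, and hence the tensor $V^{\otimes e}(M_1\oplus M_2)$. Let $E\subset\mathbb R^{2r}$ be the column space of the first flattening of $M_1\oplus M_2$. Its dimension $b$ satisfies $2\le b\le2r\le w-2$. Both $E$ and $VE$ are determined by $x$. So each $x$ confines $V$ to a linear space of codimension
$$b(w-b)\ge2(w-2)>d.$$
As $x$ ranges over $\mathbb R^d$, these matrices $V$ form a semialgebraic set of positive codimension. ∎

We now prove the theorem. Its assumptions imply $d\ge2n_3\ge6r$.

*Step 1: no subspace can move.* Include in $\varphi$ and $\Phi$ the degrees $\ell<q\le p$. Apply Lemma 1 to the image of $d\varphi$, which has dimension at most $n$. We obtain $C=\mathbb R^{\mathcal B}$ with $|\mathcal B|\le(K+n)n$.

At least $r$ degrees contain an exponent outside $\mathcal B$ with $\ell$ nonzero entries. Otherwise
$$|\mathcal B|\ge\sum_{q=\ell+1}^{p-r+1}\binom d\ell\binom{q-1}{\ell-1}=\binom d\ell\left[\binom{p-r+1}{\ell}-1\right],$$
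contrary to (1). So there are $r$ orbits as in Lemma 2 that are disjoint from $\mathcal B$. By (ii) and Lemma 2, at a generic point,
$$\text{every vector in }\ker d\Phi\text{ has }\dot U_k\in U_k\mathbb R^{r\times r}\text{ for all }k.\tag{4}$$

*Step 2: finitely many candidates.* Consider $\Phi$ on all full-rank bases and all functionals, whether or not they come from densities. Let $\rho$ be its maximal rank. The kernel varies continuously on the set where the rank is $\rho$, so (4) holds throughout that set.

The image of the remaining points has dimension less than $\rho$. Its preimage therefore has empty interior, and is null. So the fiber through a generic point consists entirely of points of rank $\rho$. This fiber is a manifold with tangent spaces $\ker d\Phi$, and it has finitely many components. By (4), the subspaces are constant on each component. Thus finitely many lists $(S'_1,\dots,S'_K)$ occur in the fiber.

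Any competing measure in Definition 1 has finite moments, because it shares the one-dimensional marginals of $P$. Splitting it among its subspaces, and repeating a subspace with zero mass if necessary, gives a point of this fiber.

*Step 3: the hold-out degree.* The candidate lists do not depend on the moments $M_{k,\ell}$. The observed moment tensor of degree $\ell$ is the image of these moments under a linear map onto $L_\ell$. For a.e. choice of them, it therefore lies in a candidate's space $L'_\ell$ only if $L_\ell\subset L_\ell'$.

By Lemma 3, $\dim L_\ell=Kn_\ell\ge\dim L'_\ell$, so the two spaces are equal. Lemma 3 then places each $S'_j$ inside $\bigcup_kS_k$, so it equals some $S_k$. The dimension forces all $K$ subspaces to occur.

Finally, the profiles whose local moments of degrees $\ell,\dots,p$ can be matched on a different collection form a semialgebraic set. By Fubini's theorem it is null. ∎

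### Proof of Theorem 1

*Part (a).* Take $p=\lceil(\tau d)^{1/r}\rceil$. Then $n_p=o(d)$ and $n\sim r^2d/(r-\ell)$. The right side of (1) is asymptotic to $d^\ell(\tau d)^{\ell/r}/(\ell!)^2$, and hence to $K^\star n$. Since $n=o(K^\star)$, (1) holds for large $d$. Since $K^\star=o(d^\ell)$, so does (2). Theorem 2 applies.

For part (b) we must bound $D(K_0)$, which requires control of every degree.

**Lemma 4.** *For $K$ generic subspaces and $q\ge1$:*

*(a) If $\ell n_q\le d$, then $\dim L_q\ge\min\{N_q,(K-n_q)n_q\}$.*

*(b) Put $w=\binom{\lceil q/\ell\rceil+r-\ell}{r-\ell}$. If $K\ge\binom d{\ell-1}\lceil d/w\rceil$, then $\dim L_q=N_q$.*

*Proof.* (a) Assume $K>n_q$, and apply Lemma 1 to $L_q(U)$ with $K-n_q$ in place of $K$. If $\mathcal B=\mathcal A_q$, then (i) gives $\dim L_q=N_q$.

Otherwise some orbit misses $\mathcal B$. Using disjoint sets of $n_q$ rows as in Lemma 2, the products $u^\alpha$ over this orbit span $H_q$. So each $L_q(U_k)$ has dimension $n_q$ and meets $C$ only in $0$. By (ii), $K-n_q$ of these spaces are independent.

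(b) This is a maximal-rank condition, so one example suffices, even with rank-deficient matrices. For each set $T$ of $\ell-1$ rows, partition the other rows into at most $\lceil d/w\rceil$ blocks $W$ of size at most $w$. For each pair $(T,W)$, take a matrix $U$ whose rows in $T$ are the first $\ell-1$ variables. Let its rows in $W$ be generic linear forms in the other $r-\ell+1$ variables, and let its remaining rows be zero.

Suppose a local form $\sum f_\alpha x^\alpha$ of degree $q$ vanishes on the column spaces of all these matrices. Setting the last $r-\ell+1$ variables to zero shows that $f_\alpha=0$ whenever $\alpha$ is supported in some $T$.

Next let $\beta$ have support exactly $T$, with $a=q-|\beta|\ge q/\ell$. Extracting the coefficient of the corresponding monomial in the first $\ell-1$ variables gives
$$\sum_{j\in W}f_{\beta+a\mathbf e_j}u_j^a=0.$$
These at most $w$ powers are independent, so their coefficients vanish. Every monomial in $\ell$ variables has an exponent at least $q/\ell$. Hence the form is zero. ∎

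*Part (b) of Theorem 1.* Put $\kappa=(1+\epsilon/2)c$ and $K_0=\lceil\kappa d^{\ell-1+\ell/r}\rceil$. For $K_0$ generic subspaces, $D(K_0)=\sum_{q\ge1}(N_q-\dim L_q)$.

By Lemma 4(b), there is a constant $A$ such that all terms with $q\ge Ad^{1/r}$ vanish for large $d$. For smaller $q$ we have $n_q=o(d)$, and Lemma 4(a) gives
$$D(K_0)\le\sum_{q<Ad^{1/r}}\big(N_q-(K_0-d)n_q\big)_+ .$$
Let $\psi(t)=t^\ell/(\ell!)^2-\kappa t^r/r!$. Uniformly for $q=td^{1/r}$ with $t\le A$,
$$N_q-(K_0-d)n_q=d^{\ell+(\ell-1)/r}\big(\psi'(t)+o(1)\big).$$
Since $\psi'$ changes sign once on $(0,\infty)$, comparison with an integral gives
$$D(K_0)\le d^{\ell+\ell/r}\Big(\max_{t\ge0}\psi(t)+o(1)\Big).$$
Differentiation shows that
$$c=\max_{t>0}\frac{t^\ell/(\ell!)^2}{r+t^r/r!},$$
with the maximum at $t^r=\tau$. Hence $\psi\le cr<\kappa r$, and $D(K_0)<K_0r(d-r)$ for large $d$. Since $\ell d^{\ell-1}=o(K^\star)$, Theorem 3 applies. ∎

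### Proof of Theorem 3

We work with Fourier transforms. Let $Z$ be the union of the coordinate subspaces $\mathbb R^\omega$ with $|\omega|=\ell$. Two finite signed measures have the same $\ell$-marginals exactly when their transforms agree on $Z$. The transform of a measure on $S_k$ has the form $g_k\circ\pi_k$, where $\pi_k=U_k^{\mathsf T}$.

Write $\mathcal S$ for complex Schwartz functions. Let $\mathcal S(Z)$ be the Fréchet space of functions on $Z$ that are Schwartz on each $\mathbb R^\omega$. Let $\mathcal S_p(Z)$ be the closed subspace where all derivatives of order at most $p$ vanish at $0$.

A function is *flat* on a set if it vanishes there with all its derivatives. For functions on $Z$, this refers to each restriction to an $\mathbb R^\omega$. The next lemma is a linear, Schwartz-class version of Łojasiewicz's splitting for regularly situated sets (see Malgrange, 1966).

**Lemma 5.** *Let $A,B$ be finite unions of linear subspaces of $\mathbb R^m$. A Schwartz function that is flat on $A\cap B$ is the sum of a Schwartz function flat on $A$ and one flat on $B$.*

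*Proof.* We may assume $A,B\ne\mathbb R^m$. Put $\delta(x)=\operatorname{dist}(x,A\cap B)$. Then $\delta\lesssim\operatorname{dist}(\cdot,A)+\operatorname{dist}(\cdot,B)$, because this holds for each pair of subspaces.

Let $\sigma_A=\sum_i\operatorname{dist}(\cdot,A_i)^{-2}$, summed over the subspaces in $A$, and define $\sigma_B$ likewise. Put $\chi=\chi_0(\sigma_B/\sigma_A)$, where $\chi_0$ is smooth, zero on $[0,1]$, and one on $[2,\infty)$. Then $\chi$ extends smoothly to the complement of $A\cap B$. It is zero near $A\setminus B$ and one near $B\setminus A$.

Where $\chi$ is not locally constant, the distances to $A$ and $B$ are both comparable to $\delta$. Hence $|\partial^\alpha\chi|\lesssim\delta^{-|\alpha|}$. By Taylor's theorem, each derivative of the given function $g$ is $O\big(\min\{\delta,1\}^N(1+|x|)^{-N}\big)$ for every $N$. So $\chi g$ and $(1-\chi)g$, extended by zero, are the required summands. ∎

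The following lemma is the core of the converse.

**Lemma 6.** *Let $m=\ell d^{\ell-1}$. There is an integer $p_1$ such that, for generic $U_1,\dots,U_m$, every $f\in\mathcal S_{p_1}(Z)$ equals $\sum_kg_k\circ\pi_k$ on $Z$ for some $g_k\in\mathcal S(\mathbb R^r)$.*

*Proof.* For $s=0,1,\dots,\ell$ in turn, we subtract a sum of the stated form to make $f$ flat on every $\mathbb R^T$ with $|T|=s$. After the last stage, $f=0$.

*The origin.* By Lemma 4(b), we can choose $p_1$ so that $\dim L_q=N_q$ for all $q>p_1$. On $Z$,
$$(x^{\mathsf T}\xi)^q=\sum_{\alpha\in\mathcal A_q}\binom q\alpha x^\alpha\xi^\alpha,$$
and for $x\in S_k$ this is a function of $\pi_k\xi$. So each homogeneous Taylor term of $f$ equals, on $Z$, a sum of forms in the $\pi_k\xi$. Borel's lemma gives compactly supported smooth $g_k$ with these forms as Taylor terms. This completes stage $0$.

Now let $s\ge1$, suppose stage $s-1$ is complete, and fix $T$ with $|T|=s$. We will construct a sum that agrees with $f$ to infinite order along $\mathbb R^T$ and is flat on every other $\mathbb R^{T'}$ with $|T'|=s$. Subtracting these sums for all $T$ completes stage $s$.

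Write $\xi=(\xi_T,\zeta)$, and expand
$$f\sim\sum_\beta f_\beta(\xi_T)\zeta^\beta,$$
where $\beta$ has at most $\ell-s$ nonzero entries. Each $f_\beta$ is Schwartz and, by the previous stage, flat on the coordinate hyperplanes of $\mathbb R^T$.

*Avoiding overlaps.* The images of different coordinate subspaces under $\pi_k$ may overlap. Let
$$E_k=\{\xi\in\mathbb R^T:\pi_k\xi\in\pi_k(\mathbb R^{T'})\text{ for some }T'\ne T,\ |T'|=s\}.$$
This is a finite union of subspaces. Divide the indices $k$ into $\ell$ groups of size $d^{\ell-1}$, and let $E^i$ be the union of the $E_k$ in group $i$.

A fixed $\xi$ with support exactly $T$ lies outside $E_k$ for a.e. $U_k$. Indeed, $\mathbb R^{T'}+\mathbb R\xi$ has dimension $s+1\le r$, so a generic $\pi_k$ is injective on it. Thus, if a given subspace of $\mathbb R^T$ lies in no coordinate hyperplane, a generic $E^i$ meets it in finitely many proper subspaces.

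Apply this to the groups in succession. Since $s\le\ell$, the set $\bigcap_iE^i$ lies in the union of the coordinate hyperplanes. Repeated use of Lemma 5 now gives $f_\beta=\sum_if^i_\beta$, with $f_\beta^i$ Schwartz and flat on $E^i$.

*Matching the expansion.* Fix a group $i$. For each of its members, choose linear coordinates $(v,z)\in\mathbb R^T\times\mathbb R^{r-s}$ on $\mathbb R^r$ such that
$$\pi_k(\xi_T,\zeta)=(\xi_T+A_k\zeta,\ B_k\zeta).$$
Block elimination does this with $B_k$ a Schur complement, so the $B_k$ are generic.

For every $b$, the products $(B_k\zeta)^\gamma$ with $|\gamma|=b$ and $k$ in the group span all forms of degree $b$, restricted to vectors with at most $\ell-s$ nonzero entries. This is a maximal-rank condition. It holds if every set of $\ell-s$ coordinates appears among the rows of some $B_k$, which takes only $\binom{d-s}{\ell-s}\le d^{\ell-1}$ matrices.

Seek $g_k\sim\sum_\gamma c_{k\gamma}(v)z^\gamma$. The part of degree $b$ in $\zeta$ of $\sum_kg_k\circ\pi_k$ is
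$$\sum_k\sum_{|\gamma|=b}c_{k\gamma}(\xi_T)(B_k\zeta)^\gamma,$$
plus terms involving derivatives of the $c_{k\gamma}$ with $|\gamma|<b$. By the spanning property, we can match $\sum_\beta f^i_\beta\zeta^\beta$ recursively in $b$. Each resulting $c_{k\gamma}$ is a finite linear combination, with constant coefficients, of derivatives of the $f^i_\beta$. So it is Schwartz and flat on $E^i$.

Let $\chi$ be smooth, compactly supported, and equal to one near $0$. Put
$$g_k(v,z)=\sum_\gamma c_{k\gamma}(v)z^\gamma\chi(z/\epsilon_\gamma).$$
Any Schwartz seminorm of the term $\gamma$ that involves fewer than $|\gamma|$ derivatives tends to zero with $\epsilon_\gamma$. So the series converges in $\mathcal S$ if the $\epsilon_\gamma$ decrease fast enough, and it has the prescribed expansion.

*Clearing the other coordinate subspaces.* The function $g_k$ is flat on
$$E_k\times\{0\}=\pi_k(\mathbb R^T)\cap\bigcup_{T'\ne T}\pi_k(\mathbb R^{T'}).$$
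By Lemma 5, we can subtract a function flat on $\pi_k(\mathbb R^T)$ to make $g_k$ flat on every other $\pi_k(\mathbb R^{T'})$. This preserves the expansion along $\mathbb R^T$. Summing over the groups gives the required function. ∎

We also need a standard fact about truncated moments.

**Lemma 7.** *The vectors $(\int\theta^\beta h)_{|\beta|\le p}$, for $h\ge0$ with positive integral and finite moments, form an open set. Each is attained by a smooth, compactly supported $h\ge0$.*

*Proof.* Let $\Gamma$ be the convex cone attained by smooth, compactly supported $h\ge0$. A nonzero linear functional that is nonnegative on $\Gamma$ corresponds to a nonzero nonnegative polynomial. It is therefore strictly positive on every vector in the statement. By separation, all those vectors lie in the interior of $\Gamma$. Conversely, every interior point of $\Gamma$ is such a vector. ∎

We now prove the theorem. Each profile has a nonempty open set of extensions to any higher order. By Fubini's theorem we may thus assume $p\ge p_1$. Fix a generic profile, and realize it by smooth, compactly supported $h_k$.

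*Moving $K_0$ subspaces.* Let $\Phi$ include the first $K_0$ components and the degrees $1,\dots,p$. Varying only the moments produces the space $\bigoplus_{q\le p}L_q$, of codimension at most $D(K_0)$. The variations $(\dot U_k)$ whose columns are orthogonal to the respective $S_k$ form a space of dimension $K_0r(d-r)>D(K_0)$. So some nonzero such variation extends to a vector in $\ker d\Phi$.

Near a generic point, $\Phi$ has constant rank. Hence this vector is the velocity at $t=0$ of a smooth curve $(U_k(t),M_k(t))$ on which $\Phi$ is constant. For small $t\ne0$, at least one $S_k(t)$ is outside the original collection.

Realize $M_k(t)$, with unchanged mass, by $h_{k,t}=h_k\,(1+b_{k,t})$, where $b_{k,t}$ is a polynomial of degree at most $p$. The Gram matrix of the monomials with respect to $h_k$ is invertible, so $b_{k,t}$ exists and tends to zero with $t$. Thus $h_{k,t}\ge0$ for small $t$.

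Let $\nu_t$ be the sum of the moved components minus the sum of the original ones. Its mass and its local moments through degree $p$ vanish. Each $U_k(t)^{\mathsf T}$ is injective on every $\mathbb R^\omega$. Therefore $\hat\nu_t|_Z$ belongs to $\mathcal S_{p_1}(Z)$ and tends to zero in that space.

*Cancelling the difference.* Apply Lemma 6 to the next $m$ subspaces. The continuous linear map $(g_k)\mapsto\sum_kg_k\circ\pi_k|_Z$ sends the closed preimage of $\mathcal S_{p_1}(Z)$ onto $\mathcal S_{p_1}(Z)$. By the open mapping theorem, $\hat\nu_t|_Z$ has preimages that tend to zero with $t$.

Take their inverse Fourier transforms, and then real parts. This gives real Schwartz functions $\eta_k$, tending to zero with $t$, whose images on these $m$ subspaces sum to a signed measure $\eta$ with the same $\ell$-marginals as $\nu_t$.

*Restoring positivity.* Write $\eta_k=\eta_k^+-\eta_k^-$. For small $t$, Lemma 7 gives $R_k\ge0$, of positive integral, such that $R_k+\eta_k^+$ has the same mass and moments through degree $p$ as $h_k$. Define two laws:

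- $P$ has the original first $K_0$ components, and densities $R_k+\eta_k^+$ on the next $m$ subspaces.
- $Q$ has the moved first $K_0$ components, and densities $R_k+\eta_k^-$ on the next $m$ subspaces.

Any further components are left unchanged in both. Then $P$ has the given profile, and $P-Q=\eta-\nu_t$ has zero $\ell$-marginals. In particular $Q$ has mass one. It is a law of the form **A1**, with its own positive weights, on a different collection of subspaces. ∎

### Proof of Proposition 1

Let $u_{k1}\neq0$ be the first row of $U_k$. The contribution of component $k$ to the $a$-th tensor is given by the functional $f\mapsto M_{k,a+e}(u_{k1}^af)$ on $H_e$. Multiplication by $u_{k1}^a$ is injective, so this functional is generic.

Different values of $a$ use different degrees. The tensors are therefore $Kn_e$ jointly generic elements of $\sum_k\operatorname{Sym}^e(S_k)$, and they span it. A point $x$ is a common zero of the forms that annihilate them exactly when $x^{\otimes e}$ lies in this span. By Lemma 3, this holds exactly when $x\in\bigcup_kS_k$. ∎
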